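\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsfonts,amssymb,amsmath,dsfont,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\proba}{\mathds{P}}
\newcommand{\mean}{\mathds{E}}
\newcommand{\var}{\mathds{V}}
\newcommand{\integers}{\mathds{Z}}
\newcommand{\reals}{\mathds{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\emean}{\Delta_{\mathrm{mean}}}
\newcommand{\esd}{\Delta_{\mathrm{sd}}}
\newcommand{\elaw}{\Delta_{\mathrm{law}}}

\title{Sharp Threshold for the Gaussian Limit of\\Dependent Skellam Variables, Conditioned to Be Equal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note determines how many Skellam variables, possibly dependent, can be conditioned to be equal before the Gaussian limit that \citet{PD21} found for two of them is lost.

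\begin{proposition}\label{th:main}
Let $Y_1, \dots, Y_m$ be independent Skellam variables: each is the difference of two independent Poisson variables with nonnegative parameters. Let $M$ be a $k \times m$ matrix with entries in $\{0, \pm 1\}$, where $k \ge 2$, and let $S = MY$, so that each $S_j$ is again Skellam. Set $X = (S_1 \mid S_1 = \dots = S_k)$. Let $\mu$ and $\sigma^2$ be its saddle-point mean and variance, defined in~\eqref{eq:saddle} below, and let $\Phi$ be the standard Gaussian distribution function. Consider the errors
\[
  \emean = |\mean(X) - \mu|, \qquad
  \esd = \big|\sqrt{\var(X)} - \sigma\big|, \qquad
  \elaw = \sigma \sup_{z} \big|\proba(X \le \mu + \sigma z) - \Phi(z)\big|.
\]
\begin{enumerate}
\item\label{it:upper} For every $M$ and all parameters, the three errors are at most $C \min(m, 3^k)^4 \, k^{k/2}$, where $C$ is an absolute constant.
\item\label{it:lower} For every large enough $k$, there are a $k \times k$ matrix $M$ and parameters for which the three errors are at least $\frac{1}{10} k^{k/2} \exp(-k^{3/4})$.
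\item\label{it:threshold} Fix $\epsilon > 0$, and let the matrix and the parameters depend on $n \to +\infty$. If
\[
  \sigma^2 \ge n^{1 - o(1)} \quad \text{and} \quad k \le (1 - \epsilon) \frac{\log n}{\log \log n},
\]
then $(X - \mu)/\sigma$ converges in distribution to the standard Gaussian law. For $k = \lceil (1 + \epsilon) \log n / \log \log n \rceil$, there is a $k \times k$ matrix such that, with all parameters equal to $n$, we have $\sigma^2 = n^{1 - o(1)}$ and yet $\proba(X = 0) \to 1$.
\end{enumerate}
\end{proposition}

The setting of \citet{PD21} is $k = m = 2$, with $M$ the identity and parameters that are fixed multiples of $n$. There, $\mu$ and $\sigma^2$ are the leading terms $nE$ and $nV$ of their expansions, and the constant term $E'$ of the mean is at most $1/4$ in absolute value. For $k$ variables, items~\ref{it:upper} and~\ref{it:lower} show that the worst error is $k^{k/2} e^{O(k)}$, and that it is $k^{k/2} e^{o(k)}$ when $k \le m \le e^{o(k)}$. We do not determine the exponential factor when $m$ is unrestricted.

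The upper bound comes from a statement about any linear system. Let $N = (N_1, \dots, N_m)$ have independent Poisson coordinates with parameters $\lambda_i \ge 0$. Let $A$ be an integer matrix, $b$ a vector with $\proba(AN = b) > 0$, and $w \in \reals^m$. The \emph{saddle point} $x^*$ minimizes $\sum_i x_i (\log(x_i / \lambda_i) - 1)$ under the constraints $x \ge 0$, $Ax = b$, and $x_i = 0$ whenever $\lambda_i = 0$. For $X = (w \cdot N \mid AN = b)$, we set
\begin{equation}\label{eq:saddle}
  \mu = w \cdot x^*, \qquad \sigma = \sigma(x^*), \qquad \text{where} \quad
  \sigma(x)^2 = \min_{\theta} \sum_i x_i \, (w - A^T \theta)_i^2 .
\end{equation}
In Proposition~\ref{th:main}, $N$ lists the $2m$ Poisson variables and $b = 0$. The vector $w$ is the first row of $(M, -M)$, and the rows of $A$ are the differences between $w$ and the other rows.

A \emph{circuit} is a nonzero integer vector of $\ker A$ with coprime entries and inclusion-minimal support. Let $g$ be the maximum of $|w \cdot c|$ over the circuits $c$, or $0$ if there is none.

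\begin{proposition}\label{th:general}
For all $A$, $w$, $b$ and $\lambda$ as above, the three errors are at most $C m^4 g$, where $C$ is an absolute constant. Conversely, for all $A$ and $w$, the supremum of $\elaw$ over $b$ and $\lambda$ is at least $g / 6$.
\end{proposition}

So the circuits determine the best Berry--Esseen constant of each linear system, up to a polynomial in $m$. The law of $(N \mid AN = b)$ is known as $A$-hypergeometric. Its Gaussian limit is classical when $A$ is fixed and $b$ grows along a ray \citep{Hab74, TKT18}. \citet{BH10} allow the dimension to grow, under spectral and lattice conditions, in order to count integer points. \citet{DeS26} develops Stein's method for independent Poisson variables conditioned on their successive differences. We know of no earlier Gaussian bound that holds for a general matrix uniformly in $b$ and $\lambda$.

To deduce item~\ref{it:upper}, we first merge the equal columns of $M$. This changes none of $X$, $\mu$, $\sigma$, and ensures $m \le 3^k$. Next, consider a circuit $c$ with $w \cdot c \neq 0$, so that $(M, -M)\, c = (w \cdot c) \one$. The columns of $(M, -M)$ indexed by the support of $c$ are independent. Indeed, a relation between them would lie in $\ker A$, hence be proportional to $c$, and force $w \cdot c = 0$. Extract from these columns an invertible square matrix $B$. Restricted to its support, $c$ satisfies $\det(B)\, c = (w \cdot c) \operatorname{adj}(B) \one$. Its entries are coprime, so $w \cdot c$ divides $\det(B)$, and Hadamard's inequality gives $g \le k^{k/2}$. This proves item~\ref{it:upper}. The first half of item~\ref{it:threshold} follows, because its assumptions give $\elaw / \sigma \le n^{-\epsilon/2 + o(1)}$.

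Section~\ref{sec:general} proves Proposition~\ref{th:general}, and Section~\ref{sec:extremal} constructs the examples.

\section{General Case: The Linear System Is Arbitrary}\label{sec:general}

If $g = 0$, then $X = \mu$ and $\sigma = 0$, because the circuits span $\ker A$. We thus assume $g > 0$.

The converse part is short. Take a circuit $c$ with $w \cdot c = g$, and set $\lambda_i = n |c_i|$ and $b = A \lambda$ for a large integer $n$. Then $x^* = \lambda$, $\sigma^2 = n g^2 / \sum_i |c_i|$ and $X \in \mu + g \integers$. The distribution function of $X$ is constant on $[\mu, \mu + g)$, so $\elaw \ge \frac{\sigma}{2} (\Phi(g / \sigma) - \frac12)$. This tends to $g / (2 \sqrt{2\pi}) > g/6$.

For the upper bound, we scale $w$ so that $|w \cdot c| \le 1$ for all circuits. We delete the coordinates that vanish on the whole polyhedron defining $x^*$, which creates no new circuit. Then $x^* > 0$, and $\log(x^* / \lambda)$ is orthogonal to $\ker A$. Replacing $\lambda$ by $x^*$ therefore preserves the conditional law, and we assume from now on that $\lambda > 0$ and $A \lambda = b$. We also delete redundant rows, so that the $r$ rows of $A$ are independent. In this section, all constants in $O(\cdot)$ are absolute.

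The plan is to build a reversible Markov chain that moves along circuits, in which $w \cdot x$ has an almost linear drift and an almost constant quadratic variation. Stein's method will then apply.

For $x \in \reals_{>0}^m$ and $D = \operatorname{diag}(x)$, define
\[
  \langle u, v \rangle_x = \sum_i \frac{u_i v_i}{x_i}, \qquad
  \Pi_x = D - D A^T (A D A^T)^{-1} A D,
\]
and let $\|\cdot\|_x$ be the associated norm. The vector $\Pi_x w$ lies in $\ker A$, and
\begin{equation}\label{eq:representer}
  \langle \Pi_x w, u \rangle_x = w \cdot u \quad \text{for } u \in \ker A, \qquad
  \|\Pi_x w\|_x^2 = w^T \Pi_x w = \sigma(x)^2 .
\end{equation}
In particular, $|w \cdot u| \le \sigma(x) \|u\|_x$ on $\ker A$. The rates of the chain come from the matrix form of a formula of Kirchhoff, see \citet{Mau76}. Sums over $c$ run over all circuits, with both signs.

\begin{lemma}[Kirchhoff's Formula]\label{th:kirchhoff}
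There are smooth positive functions $\omega_c = \omega_{-c}$ on $\reals_{>0}^m$ such that
\[
  \Pi_x = \sum_c \omega_c(x) \, c \, c^T, \qquad
  \sum_c \omega_c(x) \|c\|_x^2 \le m, \qquad
  \Big| x_i \frac{\partial}{\partial x_i} \log \omega_c(x) \Big| \le 1 .
\]
\end{lemma}

\begin{proof}
Append an arbitrary row $z$ to $A$ and call the result $B$. The Schur complement and Cauchy--Binet formulas give
\[
  z^T \Pi_x z = \frac{\det(B D B^T)}{\det(A D A^T)}
  = \frac{\sum_{|J| = r + 1} \det(B_J)^2 \prod_{i \in J} x_i}{\sum_{|J| = r} \det(A_J)^2 \prod_{i \in J} x_i},
\]
where the index $J$ selects columns. If $A_J$ has rank $r$ and $|J| = r + 1$, then $J$ contains the support of exactly one pair of circuits $\pm c$, and $\det(B_J)$ is a fixed nonzero multiple of $z \cdot c$. If the rank is smaller, $\det(B_J) = 0$. Every circuit arises in this way. Grouping the terms gives the first formula, where $\omega_c$ is a ratio of two nonzero polynomials with nonnegative coefficients and degree at most one in each variable. This implies the third formula. The sum in the second one is the trace of $\Pi_x D^{-1}$, which is $m - r$.
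\end{proof}

Let $\lambda(s)$ be the saddle point for the parameters $\lambda_i e^{s w_i}$, and $\mu(s) = w \cdot \lambda(s)$. It is characterized by
\begin{equation}\label{eq:tilt}
  A \lambda(s) = b, \qquad \sum_i u_i \log \frac{\lambda_i(s)}{\lambda_i} = s \, w \cdot u \quad \text{for } u \in \ker A .
\end{equation}
Differentiating, we find $\lambda'(s) = \Pi_{\lambda(s)} w$ and $\mu'(s) = \sum_c \omega_c(\lambda(s)) (w \cdot c)^2$. Since $|c_i| \le c_i^2$, Lemma~\ref{th:kirchhoff} gives $\sum_i |\lambda_i'| / \lambda_i \le m$ along the curve, and then $|\mu''| \le m \mu'$. Hence
\begin{equation}\label{eq:mus}
  \mu(s) = \mu + s \sigma^2 + O(m s^2 \sigma^2) \qquad \text{for } 0 \le s \le 1/m .
\end{equation}

Let $F = \{x \in \integers_{\ge 0}^m : Ax = b\}$, and let $p$ be the conditional law. It is proportional to $\prod_i \lambda_i^{x_i} / x_i!$ on $F$ and vanishes elsewhere. From now on, $N$ has law $p$ and $X = w \cdot N$. Given $x \in F$, we write
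\[
  \bar x_i = \max(x_i, 1), \qquad \xi_i = \log(\bar x_i / \lambda_i), \qquad
  \|\cdot\| = \|\cdot\|_{\bar x}, \qquad \omega_c = \omega_c(\bar x), \qquad \sigma_x = \sigma(\bar x).
\]
If $u$ is an integer vector of $\ker A$ with $\|u\| \le 1/2$, then $x_i \ge 4 |u_i|$ on its support. So $x + u \in F$, and expanding the ratios of factorials gives
\begin{equation}\label{eq:taylor}
  \Big| \log \frac{p(x + u)}{p(x)} + \xi \cdot u \Big| \le \|u\|^2 .
\end{equation}

A typical point of $F$ need not be close to $\lambda$ in this norm, because the lattice may be very sparse in some directions. This is why we cannot expand around the saddle point, as in the Laplace method. We will only use the fact that a typical point cannot be made much more likely by a simple move.

\begin{lemma}[Typical Points]\label{th:typical}
There is a function $h : F \to [m, +\infty)$ with $\mean(h(N)^8) = O(m^8)$ such that, for all $x \in F$:
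\begin{enumerate}
\item[(a)] $p(x + j c) \le j^2 e^{h(x)} p(x)$ for every circuit $c$ and every integer $j \ge 1$;
\item[(b)] $|\xi \cdot u| \le h(x) \|u\|$ for every $u$ in the span of the circuits with $\|c\| \le 1/(100 m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho = \rho(x)$ be obtained by rounding each $\bar x_i$ down to a power of $2$, so that $\|u\| \le \|u\|_\rho \le \sqrt{2} \|u\|$. Let $U_\rho$ be the span of the circuits with $\|c\|_\rho \le 1/(50m)$. It contains the space in~(b). Rounding the coefficients in a basis of such circuits shows that each point of $U_\rho$ is within $\rho$-distance $1/100$ of an integer point of $U_\rho$. Choose a $1/8$-net of the sphere $\|u\|_\rho = 1/4$ of $U_\rho$, with at most $5^m$ points, and round it in this way. Call the result $\mM_\rho$; it depends only on $\rho$. Define
\[
  Q(x) = 1 + \sum_c \sum_{j \ge 1} \frac{p(x + j c)}{j^2 \, p(x)} + \sum_{u \in \mM_{\rho(x)}} \frac{p(x + u)}{p(x)},
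  \qquad h(x) = 15 \, (m + \log Q(x)).
\]
Property~(a) is immediate. Let $\nu$ be the norm of the linear form $\xi$ on $(U_\rho, \|\cdot\|_\rho)$. If $U_\rho \ne \{0\}$, some $u \in \mM_\rho$ satisfies $-\xi \cdot u \ge (\frac14 - \frac18 - \frac1{100}) \nu \ge \nu / 10$. By~\eqref{eq:taylor}, $\nu \le 10 (1 + \log Q(x))$, which gives~(b).

There are at most $2^{m+1}$ circuits. Moreover, if $x' = x + u$ with $u \in \mM_{\rho(x)}$, then $\bar x_i' / \bar x_i \in [3/4, 5/4]$. So $x'$ leaves at most $2^m$ possibilities for $\rho(x)$, and at most $10^m$ for the pair $(x, u)$. It follows that $\mean(Q(N)) \le 1 + 2^{m+2} + 10^m \le e^{3m}$. Therefore $\proba(\log Q(N) > 3m + t) \le e^{-t}$, and the moment bound follows.
\end{proof}

Fix $x \in F$, and write $h = h(x)$ and $\delta = 1/(100h)$. We call a circuit \emph{short} if $\|c\| \le \delta$, and \emph{long} otherwise. Set
\[
  v = \sum_{c \text{ short}} \omega_c \, (w \cdot c) \, c .
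\]
As $m \le h$, Lemma~\ref{th:kirchhoff} gives
\begin{equation}\label{eq:long}
  \sum_{c \text{ long}} \omega_c \le \frac{m}{\delta^2} = O(h^3), \qquad
  \|\Pi_{\bar x} w - v\| \le \frac{m}{\delta} = O(h^2), \qquad
  \sum_i \frac{|v_i|}{\bar x_i} \le m .
\end{equation}

The next lemma is the main step. It uses the \emph{conformal decomposition} of \citet{Roc69}: any $u \in \ker A$ is a sum of at most $m$ terms $t c$, where $t > 0$, $c$ is a circuit, and $c_i u_i > 0$ whenever $c_i \neq 0$. In particular, $t |c_i| \le |u_i|$. The idea of bounding the coefficients $t$ comes from the proximity theorem of \citet{HS90} for separable convex integer programs.

\begin{lemma}[Proximity]\label{th:proximity}
For all $x \in F$, we have $\xi \cdot v = w \cdot x - \mu + O(h^4)$ and $\sigma_x = \sigma + O(h^4)$.
\end{lemma}

\begin{proof}
Fix $s \ge 0$ with $s \sigma_x \le 1/8$. We estimate $\mu(s)$ by moving $x$ along the short circuits to an optimal real point $y$, and then comparing $y$ with $\lambda(s)$.

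Let $U$ be the span of the short circuits, and $I$ the union of their supports. We have $x_i \ge \delta^{-2}$ on $I$. Hence $|u_i| \le x_i / 25$ for all $i$ on the ball $\{u \in U : \|u\| \le 4h\}$. On this ball, consider
\[
  \psi(u) = \sum_{i \in I} (x_i + u_i) \Big( \log \frac{x_i + u_i}{\lambda_i} - 1 \Big) - s \, w \cdot u .
\]
By Lemma~\ref{th:typical}(b) and Taylor's formula, $\psi(u) - \psi(0) \ge -(h + \frac18) \|u\| + \frac{25}{52} \|u\|^2$. This is positive on the boundary, so $\psi$ attains its minimum at an interior point $u$. Put $y = x + u$. Then
\begin{equation}\label{eq:stationary}
  \sum_{i \in I} u_i' \log \frac{y_i}{\lambda_i} = s \, w \cdot u' \qquad \text{for all } u' \in U .
\end{equation}
We take $u' = v$ and expand $\log(y_i / \lambda_i) = \xi_i + u_i / x_i + O(u_i^2 / x_i^2)$. By~\eqref{eq:representer} and~\eqref{eq:long},
\[
  \sum_{i \in I} \frac{|v_i| u_i^2}{x_i^2} \le m \|u\|^2 = O(h^3), \qquad
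  \langle v, u \rangle_{\bar x} = w \cdot u + O(h^3), \qquad
  s \, w \cdot v = s \sigma_x^2 + O(h^2).
\]
Consequently,
\begin{equation}\label{eq:newton}
  w \cdot y = w \cdot x - \xi \cdot v + s \sigma_x^2 + O(h^3).
\end{equation}

Now let $tc$ be a term of a conformal decomposition of $y - \lambda(s) \in \ker A$. The circuit $c$ is long. Otherwise, \eqref{eq:tilt} and~\eqref{eq:stationary} would give $\sum_i c_i \log(y_i / \lambda_i(s)) = 0$, whereas every term with $c_i \ne 0$ is positive.

We claim that $t = O(h^3)$. Assume $t \ge 4$, and put $j = \lfloor t/4 \rfloor \in [t/8, t/4]$ and $\beta_i = t |c_i|$. On the support of $c$, define
\[
  \alpha_i = x_i - j c_i \quad \text{if } c_i > 0, \qquad \alpha_i = y_i + \beta_i \quad \text{if } c_i < 0 .
\]
In the first case, $0 < \lambda_i(s) \le y_i - \beta_i$, so $\beta_i \le \frac{26}{25} x_i$. In the second case, $\lambda_i(s) \ge \alpha_i$. In both cases, $\alpha_i > 0$ and $x_i / 2 \le \alpha_i \le 2 (\bar x_i + \beta_i)$. In particular, $x - jc \in F$. The quantity
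\[
  L_i = \log \frac{x_i! \; \lambda_i(s)^{-j c_i}}{(x_i - j c_i)!}
\]
is at least $j c_i \log \frac{\alpha_i}{y_i - \beta_i}$ in the first case, and at least $j |c_i| \log \frac{\alpha_i}{x_i + j |c_i|}$ in the second. Using $\log z \ge 1 - 1/z$ and then $\beta_i |u_i| \le \beta_i^2 / 4 + u_i^2$, we get in both cases
\[
  L_i \ge \frac{j}{t} \cdot \frac{\beta_i (\frac34 \beta_i - |u_i|)}{\alpha_i}
  \ge \frac{j}{t} \Big( \frac{\beta_i^2}{4 (\bar x_i + \beta_i)} - \frac{2 u_i^2}{\bar x_i} \Big).
\]
Let $R = \|tc\|$. Since $\beta_i / \bar x_i \le R$, we have $\sum_i \beta_i^2 / (\bar x_i + \beta_i) \ge R^2 / (1 + R) \ge R - 1$. We also have $s |w \cdot tc| \le s \sigma_x R \le R/8$. With~\eqref{eq:tilt}, this yields
\[
  \log \frac{p(x - jc)}{p(x)} = \sum_i L_i + j s \, w \cdot c
  \ge \frac{j}{t} \Big( \frac{R - 1}{4} - 32 h^2 - \frac{R}{8} \Big) \ge \frac{R}{64} - 9 h^2 .
\]
By Lemma~\ref{th:typical}(a), the left side is at most $h + 2 \log t$. As $c$ is long, $t \le 100 h R$. Hence $R = O(h^2)$ and $t = O(h^3)$, as claimed.

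The decomposition has at most $m$ terms and $|w \cdot c| \le 1$, so $w \cdot y = \mu(s) + O(h^4)$. With~\eqref{eq:newton}, we obtain
\[
  \mu(s) = w \cdot x - \xi \cdot v + s \sigma_x^2 + O(h^4).
\]
The choice $s = 0$ gives the first assertion. Now take $s = 1/(8K)$ with $K = \max(\sigma, \sigma_x, m)$, and compare with~\eqref{eq:mus}. We find $\sigma_x^2 - \sigma^2 = O(K h^4)$. If $K = m$, the second assertion is trivial. Otherwise, it follows on dividing by $\sigma_x + \sigma \ge K$.
\end{proof}

We can now define the chain. It is a Metropolis chain on $F$, as in \citet{DS98}, but it need not be irreducible. The rate of the jump from $x$ to $x + c$ is
\[
  q(x, c) = \min \Big( \omega_c(\bar x), \; \omega_c(\overline{x + c}) \, \frac{p(x + c)}{p(x)} \Big),
\]
and $0$ if $x + c \notin F$. We have $p(x) q(x, c) = p(x + c) q(x + c, -c)$. So, for any function $G$ of polynomial growth,
\begin{equation}\label{eq:reversible}
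  \mean \sum_c q(N, c) \, G(N, c) = \mean \sum_c q(N, c) \, G(N + c, -c).
\end{equation}
The sums converge absolutely, since $\omega_c \le m \max_i \bar x_i$ and $N$ has moments of all orders. Set
\[
  D_1(x) = 2 \sum_c q(x, c) \, (w \cdot c), \qquad
  D_2(x) = \sum_c q(x, c) \, (w \cdot c)^2, \qquad
  D_3(x) = \sum_c q(x, c) \, (w \cdot c) \, |w \cdot c| .
\]

If $c$ is short, the last formula of Lemma~\ref{th:kirchhoff} shows that $\log \omega_c$ changes by $O(\|c\|^2)$ between $x$ and $x + c$. Moreover, $|\xi \cdot c| \le h \|c\|$. By~\eqref{eq:taylor},
\[
  q(x, c) = \omega_c \big( 1 - \max(\xi \cdot c, 0) + O(h^2 \|c\|^2) \big).
\]
If $c$ is long, we only use $0 \le q(x, c) \le \omega_c$ and~\eqref{eq:long}. Pairing $c$ with $-c$, we get $D_1(x) = -\xi \cdot v + O(h^3)$. Since $\sum_c \omega_c (w \cdot c)^2 = \sigma_x^2$ and $\sum_c \omega_c (w \cdot c) |w \cdot c| = 0$, both $|D_2(x) - \sigma_x^2|$ and $|D_3(x)|$ are at most
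\[
  \sum_c (\omega_c - q(x, c)) (w \cdot c)^2 \le h \sum_c \omega_c \|c\| \, |w \cdot c| + O(h^3) \le h \sqrt{m} \, \sigma_x + O(h^3),
\]
by the Cauchy--Schwarz inequality. Lemma~\ref{th:proximity} then gives
\begin{equation}\label{eq:drift}
  D_1(x) = \mu - w \cdot x + O(h^4), \qquad
  |D_2(x) - \sigma^2| + |D_3(x)| = O(h^4 \sigma + h^8).
\end{equation}

Below, the $D_i$ are evaluated at $N$. For a function $f$ of polynomial growth, \eqref{eq:reversible} implies
\begin{equation}\label{eq:stein}
  - \mean\big(D_1 f(X)\big) = \mean \sum_c q(N, c) \, (w \cdot c) \big( f(X + w \cdot c) - f(X) \big).
\end{equation}
Taking $f = 1$, we obtain $\emean = O(m^4)$. Taking $f(t) = t - \mu$, we see that $\tilde\sigma = \mean((X - \mu)^2)^{1/2}$ satisfies
\[
  \tilde\sigma^2 = \sigma^2 + O(m^4 \sigma + m^4 \tilde\sigma + m^8).
\]
Hence $\tilde\sigma = \sigma + O(m^4)$. As $|\sqrt{\var(X)} - \tilde\sigma| \le \emean$, we conclude that $\esd = O(m^4)$.

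To bound $\elaw$, we follow the argument of \citet{SZ19} for exchangeable pairs. Assume $\sigma > 0$, and write $Z = (X - \mu)/\sigma$ and $\eta_c = w \cdot c / \sigma$. For $z \in \reals$, let $f$ be the bounded solution of
\[
  f'(t) - t f(t) = \mathds{1}_{t \le z} - \Phi(z).
\]
It is known that $|f| \le 1$, that $|f'| \le 1$, and that $t f(t)$ is increasing and bounded by $1$ in absolute value \citep[Lemma~2.3]{CGS11}. Thus $f'$ is the difference of two nondecreasing functions with values in $[-1, 1]$. Applying~\eqref{eq:stein} to $t \mapsto f((t - \mu)/\sigma)$ gives
\[
  - \frac{\mean(D_1 f(Z))}{\sigma} = \frac{\mean(D_2 f'(Z))}{\sigma^2}
  + \mean \sum_c q(N, c) \, \eta_c \int_0^{\eta_c} \big( f'(Z + t) - f'(Z) \big) \, dt .
\]
If $G$ is one of the two nondecreasing functions, its contribution to the last term is at most, in absolute value,
\[
  \mean \sum_c q(N, c) \, \eta_c |\eta_c| \big( G(Z + \eta_c) - G(Z) \big)
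  = - \frac{2 \, \mean(D_3 G(Z))}{\sigma^2} \le \frac{2 \, \mean |D_3|}{\sigma^2},
\]
where the equality is~\eqref{eq:reversible}. Using~\eqref{eq:drift}, we arrive at
\[
  |\proba(Z \le z) - \Phi(z)| \le \frac{\mean |D_1 + X - \mu|}{\sigma} + \frac{\mean |D_2 - \sigma^2| + 4 \, \mean |D_3|}{\sigma^2}
  = O \Big( \frac{m^4}{\sigma} + \frac{m^8}{\sigma^2} \Big).
\]
The left side is at most $1$, so it is $O(m^4 / \sigma)$. This completes the proof of Proposition~\ref{th:general}.

\section{Extremal Case: The Matrix Is Ill-Conditioned}\label{sec:extremal}

We now build $k$ signed sums whose equality forces their common value to be a huge multiple of $Y_1$. That matrices with small entries can amplify by a factor $k^{(1/2 + o(1))k}$ was discovered by \citet{Has94} and \citet{AV97}. We give a probabilistic construction in the form that we need. It simplifies the Smith normal form by a random modification of low rank, an idea found in \citet{EGV00}.

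\begin{lemma}[Amplifier]\label{th:amplifier}
For every large enough $k$, there are an invertible $k \times k$ matrix $M$ with entries in $\{0, \pm 1\}$, an integer $a \ge k^{k/2} \exp(-k^{3/4})$ and a vector $c \in \integers^k$ such that
\[
  M c = a \one, \qquad c_1 = c_2 = 1, \qquad c_k = \max_i |c_i| = a .
\]
\end{lemma}

\begin{proof}
We use an observation of \citet{Odl88}. Consider a random vector over a field, with independent coordinates whose atoms are at most $\gamma$. It lies in a given subspace of codimension $j$ with probability at most $\gamma^j$, because $j$ of its coordinates are then determined by the others. The letter $\ell$ denotes a prime.

\emph{A large determinant with small coranks.}
There is a Hadamard matrix of order $2(\ell + 1)$ for every odd prime $\ell$ \citep{Pal33}, and $[t - t^{0.525}, t]$ contains a prime for large $t$ \citep{BHP01}. So there is a Hadamard matrix of some order $r \in [k - 2k^{0.7}, k - k^{0.7}]$, with determinant $r^{r/2}$. Replace each entry by $0$ independently with probability $\eta = k^{-1/3}$. The new determinant has mean $(1 - \eta)^r r^{r/2}$ and never exceeds $r^{r/2}$. It is therefore at least half of its mean with probability at least $\frac12 (1 - \eta)^r = e^{-O(k^{2/3})}$.

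Let $d = \lceil k^{2/3} \log k \rceil$. If the corank modulo $\ell$ is at least $d$, then some $d$ rows lie in the span of the others, which has codimension at least $d$. This has probability at most $2^r (1 - \eta)^{d^2} \le 2^k e^{-k \log^2 k}$. Only the primes $\ell \le k^{k/2}$ can divide a nonzero determinant, so a union bound applies. We obtain a matrix $B_0$ with entries in $\{0, \pm 1\}$, with corank less than $d$ modulo every prime, and with
\[
  |\det B_0| \ge k^{k/2} e^{-O(k^{0.7} \log k)} .
\]

\emph{A cyclic cokernel.}
Let $B$ be an invertible integer matrix of order less than $k$, with entries at most $k$ in absolute value. Its determinant is at most $k^{2k}$ in absolute value, so it has $O(k \log k)$ prime divisors. Suppose that the largest corank of $B$ modulo a prime is $j \ge 2$. Border $B$ with a column $u$ and a row $v$ whose entries are independent and uniform in $\{1, \dots, k\}$. Choose the corner entry in $\{\pm 1\}$ so that $|\det|$ does not decrease.

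Modulo $\ell$, the random entries have atoms at most $\gamma_\ell = 1/\ell + 1/k$. There are three cases.
\begin{itemize}
\item If the corank is $0$, it becomes at most $1$.
\item If it is $1$, it stays at most $1$, unless $u$ is in the column space and $v$ is in the row space. This has probability at most $\gamma_\ell^2$.
\item If it is at least $2$, it drops by one, unless $u$ is in the column space or $v$ is in the row space. This has probability at most $2 \gamma_\ell^2$.
\end{itemize}
Since $\sum_\ell \ell^{-2} < 0.46$, we have $2 \sum_{\ell \mid \det B} \gamma_\ell^2 < 0.92 + o(1) < 1$. So some choice makes all coranks less than $j$. Starting from $B_0$, at most $d$ such steps produce a matrix $B_1$, of order $r_1 \le r + d$, whose coranks are all at most $1$. The group $\integers^{r_1} / B_1 \integers^{r_1}$ is then cyclic, of order $D = |\det B_1| \ge |\det B_0|$.

\emph{A kernel vector with a large entry and an entry equal to $1$.}
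Draw $u$ uniformly in $\{1, \dots, k\}^{r_1}$, and let $\kappa$ be its order in this group. Identify the group with $\integers / D \integers$. For each $\ell \mid D$, the class of some basis vector is invertible modulo $\ell$. So if $\ell^j$ divides $D$, it divides $D / \kappa$ with probability at most $\ell^{-j} + 1/k$. Hence
\[
  \mean\big(\log(D / \kappa)\big) \le \sum_{\ell \mid D} \frac{\log \ell}{\ell - 1} + \frac{\log D}{k} = O(\log^2 k),
\]
as the primes $\ell > k$ contribute at most $(\log D)/k = O(\log k)$. Fix $u$ with $\kappa \ge D e^{-O(\log^2 k)}$. The kernel of $B_2 = (B_1, u)$ is a line, spanned by an integer vector $c'$ with coprime entries and last entry $\kappa$.

Choose an integer vector $z$ with $z \cdot c' = 1$. The vector $z - (0, \dots, 0, 1/\kappa)$ is orthogonal to $c'$, so it is a real combination of the rows of $B_2$. Subtracting from $z$ the same combination with rounded coefficients, we may assume that $|z_i| \le k^2$ for all $i$. The equations $B_2 y = 0$ and $y_0 = z \cdot y$ now define a line, spanned by an integer vector with an entry $1$ and an entry $\kappa$.

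\emph{Small coefficients.}
In this system, the coefficients outside $\{0, \pm 1\}$ are at most $k^2$ in absolute value, and are covered by at most $d + 1$ columns and $d + 1$ rows. We remove them by adding unknowns, each with one equation that defines it as a signed sum of earlier unknowns. Doubling an unknown $y$ takes two such steps: $y' = y$ and $y'' = y + y'$. For each of the exceptional columns, we create the multiples $2^j y$ of its unknown for $2^j \le k^2$, and expand its coefficients in base $2$. For each of the exceptional rows, we write the linear form as $\sum_j 2^j L_j$, where the forms $L_j$ have coefficients in $\{0, \pm 1\}$, and evaluate it by Horner's rule.

The total number of unknowns is $r + O(d \log k)$, which is less than $k$. We add copies of $y_0$ until there are $k$ unknowns and $k - 1$ equations, written $By = 0$. The solutions still form a line, spanned by an integer vector $c$ with two entries equal to $1$ and one equal to $\kappa$. After permuting the unknowns and changing a sign, $c_1 = c_2 = 1$ and
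\[
  c_k = \max_i |c_i| =: a \ge \kappa \ge k^{k/2} \exp(-k^{3/4}).
\]
Change the signs of the rows of $B$ so that its last column has entries in $\{0, -1\}$. The rows of $M$ are the linear forms $y_k$ and $y_k + (By)_j$ for $1 \le j < k$. Their coefficients are in $\{0, \pm 1\}$, and $Mc = a \one$. Finally, $My = 0$ forces $y \in \reals c$ and $y_k = 0$, so $M$ is invertible.
\end{proof}

With this matrix, $S_1 = \dots = S_k$ holds exactly when $Y = t c$ for some $t$, which is an integer since $c_1 = 1$. Therefore
\begin{equation}\label{eq:amplified}
  X = a T, \qquad \text{where } \proba(T = t) \text{ is proportional to } \prod_i \proba(Y_i = t c_i).
\end{equation}
Let $x_i^+$ and $x_i^-$ be the two coordinates of the saddle point that correspond to $Y_i$. By~\eqref{eq:representer}, $\sigma$ is the maximum of $w \cdot u / \|u\|_{x^*}$ over the vectors of $\ker A$ supported where $x^* > 0$. This gives
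\begin{equation}\label{eq:sigma}
  \sigma^2 = a^2 \Big( \sum_i \frac{c_i^2}{x_i^+ + x_i^-} \Big)^{-1}.
\end{equation}
When both parameters of $Y_i$ equal $\Lambda$, we have $\proba(Y_i = j) = e^{-2\Lambda} I_{|j|}(2\Lambda)$, where $I_j$ is the modified Bessel function. We will use two standard facts: this probability decreases with $|j|$, and $\proba(Y_i = j) / \proba(Y_i = 0) \to 1$ for fixed $j$ as $\Lambda \to +\infty$.

\subsection{$Y_1$ and $Y_2$ are Poisson and the other parameters are large}

Let $Y_1$ and $Y_2$ have parameters $(\theta, 0)$, and the other $Y_i$ have parameters $(\Lambda, \Lambda)$. Fix $k$ and $\theta > 0$, and let $\Lambda \to +\infty$. By dominated convergence in~\eqref{eq:amplified}, $T$ converges in distribution and with all its moments to the variable $T_\theta$ given by
\[
  \proba(T_\theta = t) = \frac{1}{I_0(2\theta)} \frac{\theta^{2t}}{t!^2}, \qquad t \ge 0.
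\]
This is one of the laws studied by \citet{PD21}, and the matrix $M$ magnifies it by the factor $a$.

At the saddle point, $x_i^+ - x_i^- = t^* c_i$ for some $t^* > 0$, and $x_i^+ x_i^- = \Lambda^2$ for $i \ge 3$. The value $t^*$ solves
\[
  2 \log \frac{t^*}{\theta} + \sum_{i \ge 3} c_i \operatorname{arsinh} \frac{t^* c_i}{2 \Lambda} = 0 .
\]
The sum is nonnegative, so $t^* \le \theta$, and then $t^* \to \theta$. Thus $\mu \to a \theta$, and $\sigma^2 \to a^2 \theta / 2$ by~\eqref{eq:sigma}.

A shift of the summation index shows that $\mean(T_\theta^2) = \theta^2$. Take $\theta = 1/8$. Then $\mean(T_\theta) \le 1/64$, $\var(T_\theta) \le 1/64$ and $\proba(T_\theta = 0) \ge 63/64$, while $\mu \to a/8$ and $\sigma \to a/4$. A law with an atom of mass $\gamma$ is at Kolmogorov distance at least $\gamma / 2$ from any Gaussian law. As $\Lambda \to +\infty$, we therefore have
\[
  \liminf \emean \ge \frac{7a}{64}, \qquad \liminf \esd \ge \frac{a}{8}, \qquad \liminf \elaw \ge \frac{63 a}{512}.
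\]
All three exceed $a / 10$, which proves item~\ref{it:lower} of Proposition~\ref{th:main}.

The bias persists when $\sigma$ is much larger than $a$. Indeed, $\mean(T_\theta) = \theta I_1(2\theta) / I_0(2\theta) = \theta - 1/4 + o(1)$ for large $\theta$, so the constant term $-1/4$ of the two-variable case becomes $-a/4$.

The loss of the Gaussian limit also occurs for variables that take every integer value. Append the column $\one$ to $M$, with a variable $Y_{k+1}$ of parameters $(a^2, a^2)$. This adds to $X$ an independent copy of $Y_{k+1}$. If $k \to +\infty$ and $\Lambda$ grows fast enough, $X / a$ converges to the sum of $T_\theta$ and an independent Gaussian variable. This limit has a smooth density, and it is not Gaussian by Cram\'er's decomposition theorem.

\subsection{All parameters are equal to $n$}

Here the vector of parameters satisfies the constraints, so it is the saddle point. We get $\mu = 0$ and, by~\eqref{eq:sigma},
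\[
  \frac{2n}{k} \le \sigma^2 = \frac{2 n a^2}{\sum_i c_i^2} \le 2n .
\]
By Chebyshev's inequality, the largest atom $\proba(Y_k = 0)$ is at least a positive constant times $n^{-1/2}$. By monotonicity, $\sum_{t \neq 0} \proba(Y_k = t a) \le 1/a$. In~\eqref{eq:amplified}, we bound every factor but the last by its value at $t = 0$, and obtain
\[
  \proba(X \neq 0) \le \sum_{t \neq 0} \frac{\proba(Y_k = t a)}{\proba(Y_k = 0)} = O \Big( \frac{\sqrt{n}}{a} \Big).
\]
For $k = \lceil (1 + \epsilon) \log n / \log \log n \rceil$, Lemma~\ref{th:amplifier} gives $a^2 \ge n^{1 + \epsilon - o(1)}$. Hence $\proba(X = 0) \to 1$ while $\sigma^2 = n^{1 - o(1)}$. This is the second half of item~\ref{it:threshold}, and Proposition~\ref{th:main} is proved.

\end{document}
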